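# A Short Proof of the Asymptotic Optimality of the Knowledge-Gradient Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Bayesian ranking and selection with finitely many alternatives, independent normal priors, and normal noise of common known variance, Frazier, Powell, and Dayanik proved that the knowledge-gradient policy is asymptotically optimal. We give a short proof of their theorem. An elementary lower bound on the value of one measurement is summed over a fixed horizon, and the Cauchy–Schwarz inequality finishes the argument. No almost sure convergence theorem, analysis of infinite sample paths, or closed formula for the policy is needed. The proof yields an explicit bound of order $(\log N)^{-1/4}$ on the prior expected opportunity cost after $N$ measurements, and it extends to correlated normal priors on a finite set.

**Key words.** ranking and selection, knowledge gradient, consistency, value of information

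**AMS subject classifications.** 62F07, 62F15, 62L05

## 1. Introduction

An experimenter must select one of $M\ge2$ alternatives whose values $Y_1,\dots,Y_M$ are unknown. The values have independent normal priors, and before selecting, the experimenter may make $N$ measurements, each of one alternative and each subject to normal noise of the same known variance. The aim is to maximize the expected value of the selection. The alternatives might be designs compared by simulation, or treatments compared in a laboratory.

The knowledge-gradient (KG) policy of Gupta and Miescke [8] always makes the measurement that most increases the expectation of the largest posterior mean. Frazier, Powell, and Dayanik [5, Theorem 5.1] showed that this greedy rule is asymptotically optimal: as $N\to\infty$, its value tends to $\mathbb E\max_xY_x$, the value of perfect information. The purpose of this article is to prove that theorem more simply.

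The idea is as follows. Suppose that measuring $x$ would move its posterior mean by $\tilde\sigma Z$, where $Z$ is standard normal, and that all the posterior means lie in an interval of length $R$. By considering only outcomes with $|Z|>t$, one sees that the measurement is worth at least
$$\mathbb P\{Z>t\}\,(t\tilde\sigma-R).$$
This bound is linear in the random quantities $\tilde\sigma$ and $R$, so we can take its expectation without knowing anything about their joint behavior. KG gains at least this much in every period, whichever alternative it measures. Since its total expected gain is bounded, $\mathbb E\tilde\sigma$ must become small for every $x$.

After reviewing earlier proofs in section 2, we state the model in section 3 and prove the linear bound in section 4. The theorem follows in section 5. The whole proof consists of Proposition 3.1, Lemma 4.1, and the few lines following Theorem 5.1. Its only outside ingredient, apart from basic properties of expectation, is the normal updating formula. Sections 6 and 7 record by-products concerning finite budgets and correlated priors.

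## 2. Literature review

The proof in [5] works with infinite sample paths. Martingale convergence supplies a limiting state of knowledge, and the closed formula for the value of a measurement identifies the limits of these values. A contradiction then shows that every alternative is measured infinitely often. The strong law of large numbers and a uniform integrability argument convert this into convergence of the policy's value.

Later proofs are more general or give more information. Correlated normal priors are treated in [6], again through the limiting state. Frazier and Powell [4] give a sufficient condition for a policy to make every type of measurement infinitely often and verify it for KG. Li and Gao [9], using a noninformative prior and fixed true values, combine time-uniform concentration with estimates of the closed formula. They obtain lower bounds on the sample counts, and exponentially small error bounds, valid after a random time. Wang and Powell [12] give finite-time guarantees under submodularity assumptions.

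The closest earlier argument is that of Bect, Bachoc, and Ginsbourger [1], which covers Gaussian processes on compact metric spaces. They observe that residual uncertainty is a supermartingale, so that the one-step gains vanish. They then prove almost sure convergence of the posterior distribution and characterize the distributions at which no gain is possible. We share with them the use of a bounded total gain, which rests on the telescoping of rewards in [5, section 4.1]. Lemma 4.1 replaces both the convergence of the posterior and the characterization of its limit.

Every earlier proof known to us controls the entire random trajectory of the posterior means, whether by martingale convergence or by a uniform bound in time. Here we need only their expected range at a single time, which is bounded by an immediate property of conditional expectation.

Two other ingredients have precedents. Lower bounds on an improvement criterion in terms of a posterior standard deviation appear in Bull's analysis of expected improvement [2]. Bounding Bayesian regret by posterior variances is standard [10], and Takeno [11] combines this with averaging over time and telescoping to analyze a different, regularized look-ahead policy. What we add is the linear bound for KG and the observation that its expectation alone proves the theorem.

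## 3. Problem formulation

We use the model of [5], written in terms of variances. For $u\in\mathbb R^M$, we write $\max u$ and $\min u$ for its largest and smallest components, and $R(u):=\max u-\min u$ for its range. The $x$th unit vector is $e_x$. Throughout, $Z$ is a standard normal variable independent of everything else, and $\Phi$ is its distribution function.

### 3.1. A formal model

The components of $Y=(Y_1,\dots,Y_M)$ are independent, with $Y_x\sim\mathcal N(\mu^0_x,(\sigma^0_x)^2)$ and $0\le\sigma_x^0<\infty$. The initial state is $s=(\mu^0,\sigma^0)$. At each time $n=0,1,\dots$, a policy chooses an alternative $x^n$ and observes $Y_{x^n}+\varepsilon^{n+1}$. The errors are $\mathcal N(0,\lambda)$, independent of one another and of $Y$, with $0\le\lambda<\infty$ known. Thus exactly known alternatives and noiseless measurements are both allowed.

The choice $x^n$ must be measurable with respect to the sigma-algebra $\mathcal F^n$ generated by the first $n$ choices and observations. We write
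$$\mathbb E_n:=\mathbb E[\,\cdot\mid\mathcal F^n],\qquad \mu^n:=\mathbb E_nY,\qquad(\sigma_x^n)^2:=\mathbb E_n(Y_x-\mu_x^n)^2 .$$

### 3.2. Transition function

The standard normal updating formula (see, e.g., [3]) says the following. Let
$$\tilde\sigma^n_x:=\frac{(\sigma_x^n)^2}{\sqrt{(\sigma_x^n)^2+\lambda}},$$
with $0/0:=0$. Given $\mathcal F^n$, if $x^n=x$, then $\mu^{n+1}$ is distributed as $\mu^n+\tilde\sigma_x^nZe_x$. The variance of alternative $x$ decreases by $(\tilde\sigma_x^n)^2$, and the other variances do not change.

In particular, variances never increase. With $\kappa:=\big(\max_x(\sigma_x^0)^2+\lambda\big)^{1/2}$, we therefore have
$$(\sigma_x^N)^2\le(\sigma_x^n)^2\le\kappa\,\tilde\sigma_x^n\qquad\text{for }0\le n\le N. \tag{1}$$

### 3.3. Value of a policy

With a budget of $N$ measurements, a policy $\pi$ has value $V^\pi(s;N):=\mathbb E^\pi\max\mu^N$, and the optimal value is $V(s;N):=\sup_\pi V^\pi(s;N)$. The policy is *asymptotically optimal* if these two quantities have the same limit as $N\to\infty$, for every $s$. Define
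$$U(s):=\mathbb E\max Y,\qquad D:=\mathbb E\,R(Y).$$
Both are finite, and neither depends on the policy.

**Proposition 3.1.** *Under any policy and for every $n$,*
$$\mathbb E\max\mu^n\le U(s),\qquad \mathbb E\,R(\mu^n)\le D,\qquad \mathbb E\max\mu^n-\max\mu^0\le D .$$

*Proof.* Every component of $\mu^n$ lies between $\mathbb E_n\min Y$ and $\mathbb E_n\max Y$. Taking expectations gives the first two inequalities. The third follows from the first and from $\max\mu^0\ge\mathbb E\min Y$. ∎

## 4. The knowledge-gradient policy

### 4.1. Definition

The expected gain from measuring $x$ at time $n$ is
$$\nu^n_x:=\mathbb E_n\max(\mu^n+\tilde\sigma^n_xZe_x)-\max\mu^n .$$
KG chooses $x^n\in\arg\max_x\nu_x^n$. Ties go to the smallest index in [5], but any $\mathcal F^n$-measurable rule will do here. Write $v^n:=V^{KG}(s;n)$. By the tower property, under KG,
$$v^{n+1}-v^n=\mathbb E\,\nu^n_{x^n}\ge\mathbb E\,\nu_x^n\qquad\text{for every }x. \tag{2}$$
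This is the only property of the policy used to prove Theorem 5.1.

### 4.2. A linear lower bound

The next lemma says that a measurement has appreciable value if a large surprise would carry the measured mean across the whole range of current means.

**Lemma 4.1.** *For every $\mu\in\mathbb R^M$ with $M\ge2$, every alternative $x$, and all $a,t\ge0$,*
$$\mathbb E\max(\mu+aZe_x)-\max\mu\ \ge\ \Phi(-t)\,\big(ta-R(\mu)\big).$$

*Proof.* By the symmetry of $Z$, the left side equals $\mathbb E[h(Z)1_{\{Z>0\}}]$, where
$$h(z):=\max(\mu+aze_x)+\max(\mu-aze_x)-2\max\mu .$$
Evaluating the first two maxima at an index maximizing $\mu$ shows that $h\ge0$. Now evaluate the first at $x$, and the second at an index $y$ maximizing $\mu_y$ over $y\ne x$. One of $\mu_x,\mu_y$ equals $\max\mu$, so
$$h(z)\ge az+\mu_x+\mu_y-2\max\mu\ge az-R(\mu).$$
Use $h(Z)\ge0$ on $\{0<Z\le t\}$ and $h(Z)\ge ta-R(\mu)$ on $\{Z>t\}$. ∎

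## 5. Asymptotic optimality

We apply the lemma to surprises so large that they occur about once in $N$ measurements. For $N\ge3$, define $t_N>0$ by
$$\Phi(-t_N)=1/N .$$
Since $\Phi$ is everywhere positive, $t_N\to\infty$. The last sentence of the following theorem is [5, Theorem 5.1].

**Theorem 5.1.** *In the model of section 3, for every initial state $s$ and every $N\ge3$,*
$$U(s)-\sqrt{\frac{2M\kappa D}{t_N}}\ \le\ V^{KG}(s;N)\ \le\ V(s;N)\ \le\ U(s). \tag{3}$$
*Hence KG is asymptotically optimal, and its value converges to $U(s)$.*

*Proof.* The second inequality holds by definition, and the third by Proposition 3.1. For the first, fix an alternative $x$. By (2), Lemma 4.1 with $t=t_N$, and the bound $\mathbb E R(\mu^n)\le D$,
$$v^{n+1}-v^n\ \ge\ \frac1N\big(t_N\,\mathbb E\tilde\sigma^n_x-D\big).$$
Sum over $n=0,\dots,N-1$. The left sides add up to $v^N-v^0\le D$, so (1) gives
$$\mathbb E(\sigma_x^N)^2\ \le\ \frac\kappa N\sum_{n=0}^{N-1}\mathbb E\tilde\sigma_x^n\ \le\ \frac{2\kappa D}{t_N}. \tag{4}$$
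Finally, $\max Y-\max\mu^N\le\max(Y-\mu^N)\le\|Y-\mu^N\|_2$. By the Cauchy–Schwarz inequality and (4),
$$U(s)-v^N\ \le\ \Big(\sum_x\mathbb E(\sigma_x^N)^2\Big)^{1/2}\ \le\ \sqrt{\frac{2M\kappa D}{t_N}}. \qquad ∎$$

The proof never asks how often an alternative is measured. Infinite sampling, which is the central step in [5], can instead be read off afterward.

**Corollary 5.1.** *If $\lambda>0$ and $\sigma_x^0>0$, then KG almost surely measures $x$ infinitely often.*

*Proof.* Let $\eta\le\infty$ be the total number of measurements of $x$. Each one adds $1/\lambda$ to the precision of $x$, so $(\sigma_x^N)^2\ge\big((\sigma_x^0)^{-2}+\eta/\lambda\big)^{-1}$ for all $N$. By (4), the right side has expectation zero. Hence $\eta=\infty$ almost surely. ∎

## 6. Bound on suboptimality

Because $t_N\sim\sqrt{2\log N}$, inequality (3) bounds the expected opportunity cost of KG by $O((\log N)^{-1/4})$ for each fixed prior and noise variance. This complements the bound of [5, Corollary 6.1], which is exact at $N=1$ but grows linearly with $N$. We state the two together.

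**Corollary 6.1.** *In the model of section 3, let $c:=(2\pi)^{-1/2}\max_x\tilde\sigma_x^0$. For $N\ge3$,*
$$V(s;N)-V^{KG}(s;N)\le\min\Big\{c\,(N-1),\ \sqrt{2M\kappa D/t_N}\Big\}.$$

For completeness, Appendix A includes a direct proof of the first bound.

## 7. Correlated normal beliefs

The argument depends very little on independence. Let $Y\sim\mathcal N(\mu^0,\Sigma^0)$, where $\Sigma^0$ is any positive semidefinite matrix, and let measurements of $x$ have independent normal errors of known variance $\lambda_x\in[0,\infty)$. Write $\Sigma^n$ for the posterior covariance and set
$$b^{n,x}:=\frac{\Sigma^ne_x}{\sqrt{\Sigma^n_{xx}+\lambda_x}} .$$
If the denominator vanishes, then $\Sigma^ne_x=0$ and we set $b^{n,x}:=0$. Given $\mathcal F^n$ and $x^n=x$, the new mean is distributed as $\mu^n+b^{n,x}Z$, and $\Sigma^{n+1}=\Sigma^n-b^{n,x}(b^{n,x})^T$ [6]. KG maximizes
$$\nu_x^n:=\mathbb E_n\max(\mu^n+b^{n,x}Z)-\max\mu^n .$$
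Let $s=(\mu^0,\Sigma^0)$, define $U(s)$ and $D$ as before, and let $\kappa:=\max_x(\Sigma^0_{xx}+\lambda_x)^{1/2}$.

**Theorem 7.1.** *In this correlated model with $M\ge2$ alternatives, for every $N\ge3$,*
$$0\le U(s)-V^{KG}(s;N)\le\sqrt{\frac{6(M-1)\kappa D}{t_N}} .$$

This is a quantitative form of the convergence theorem of [6]. The proof is in Appendix A. The main change is that, as in [1], we control the variances of the differences $Y_i-Y_j$, because uncertainty shared by all the alternatives does not affect the selection.

## 8. Conclusion

The asymptotic optimality of KG follows from two facts. The total expected gain of any policy is bounded, and the gain available from each alternative is bounded below by a linear function of $\tilde\sigma_x^n$ and the range of the means. Combining them takes one sum over a finite horizon.

The resulting rate is slow, and we do not claim that it is sharp. Lemma 4.1 compares each alternative with the full range of the means, and so ignores the fact that only close competitors contribute much to the opportunity cost. A faster rate would have to use such information, as the fixed-instance analysis in [9] does.

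## Appendix A. Proofs

Neither proof below is needed for Theorem 5.1.

**Proof of Corollary 6.1.** The second bound follows from (3). For the first, note that $\tilde\sigma_x^n$ is nondecreasing as a function of $\sigma_x^n$, so $\tilde\sigma_x^n\le\tilde\sigma_x^0$. Under any policy, therefore,
$$\nu_x^n\le\tilde\sigma_x^n\,\mathbb E\max(Z,0)\le c .$$
No policy has a larger expected gain than KG in the first period, so $V(s;N)\le v^1+c(N-1)$. Also $v^1\le v^N$, because $\nu_x^n\ge0$ by Jensen's inequality. ∎

**Proof of Theorem 7.1.** Proposition 3.1 and (2) did not use independence, so they remain valid. For $\mu,b\in\mathbb R^M$, let
$$h(z):=\max(\mu+bz)+\max(\mu-bz)-2\max\mu .$$
As before, $h\ge0$. Evaluating the first maximum at an index maximizing $b$, and the second at an index minimizing $b$, gives $h(z)\ge zR(b)-2R(\mu)$. Hence, as in Lemma 4.1,
$$\nu_x^n\ge\Phi(-t)\big(tR(b^{n,x})-2R(\mu^n)\big)\qquad\text{for }t\ge0 .$$
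Take $t=t_N$, take expectations, and sum over $n<N$. By (2) and Proposition 3.1, for every $x$,
$$\frac1N\sum_{n=0}^{N-1}\mathbb E\,R(b^{n,x})\le\frac{3D}{t_N}. \tag{5}$$

Let $W_{ij}^n$ be the conditional variance of $Y_i-Y_j$ given $\mathcal F^n$. The covariance update shows that $W^n_{ij}$ and $\Sigma^n_{xx}$ are nonincreasing in $n$. Thus, for $n\le N$,
$$W_{ij}^N\le W_{ij}^n=(\Sigma^n_{ii}-\Sigma^n_{ji})+(\Sigma^n_{jj}-\Sigma^n_{ij})\le\kappa\big(R(b^{n,i})+R(b^{n,j})\big).$$
Averaging over $n<N$ and applying (5) gives $\mathbb EW_{ij}^N\le6\kappa D/t_N$.

Finally, put $\xi:=Y-\mu^N$. Since $\mathbb E\xi_1=0$,
$$U(s)-V^{KG}(s;N)\le\mathbb E\max\xi=\mathbb E\max_i(\xi_i-\xi_1)\le\Big(\sum_{i=2}^M\mathbb EW_{i1}^N\Big)^{1/2}\le\sqrt{\frac{6(M-1)\kappa D}{t_N}} .$$
The left side is nonnegative by Proposition 3.1. ∎

## References

[1] J. Bect, F. Bachoc, and D. Ginsbourger, *A supermartingale approach to Gaussian process based sequential design of experiments*, Bernoulli, 25 (2019), pp. 2883–2919.

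[2] A. D. Bull, *Convergence rates of efficient global optimization algorithms*, J. Mach. Learn. Res., 12 (2011), pp. 2879–2904.

[3] M. H. DeGroot, *Optimal Statistical Decisions*, McGraw–Hill, New York, 1970.

[4] P. I. Frazier and W. B. Powell, *Consistency of sequential Bayesian sampling policies*, SIAM J. Control Optim., 49 (2011), pp. 712–731.

[5] P. I. Frazier, W. B. Powell, and S. Dayanik, *A knowledge-gradient policy for sequential information collection*, SIAM J. Control Optim., 47 (2008), pp. 2410–2439.

[6] P. Frazier, W. Powell, and S. Dayanik, *The knowledge-gradient policy for correlated normal beliefs*, INFORMS J. Comput., 21 (2009), pp. 599–613, and online supplement.

[7] P. I. Frazier, *A tutorial on Bayesian optimization*, arXiv:1807.02811, 2018 (general background).

[8] S. Gupta and K. Miescke, *Bayesian look ahead one-stage sampling allocations for selection of the best population*, J. Statist. Plann. Inference, 54 (1996), pp. 229–244.

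[9] Y. Li and S. Gao, *On the finite-time performance of the knowledge gradient algorithm*, arXiv:2206.06847, 2022.

[10] D. Russo and B. Van Roy, *Learning to optimize via posterior sampling*, Math. Oper. Res., 39 (2014), pp. 1221–1243.

[11] S. Takeno, *Towards regret guarantees for one-step lookahead Bayesian optimization*, arXiv:2606.00956, 2026.

[12] Y. Wang and W. B. Powell, *Finite-time analysis for the knowledge-gradient policy*, SIAM J. Control Optim., 56 (2018), pp. 1105–1129.
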